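\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[left=3cm,right=2cm,top=3cm,bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\MTP}{\mathrm{MTP}_2}

\begin{document}

\title{\textbf{Cardinality Constrained Mean-Variance Portfolios under Total Positivity:\\
Matching the Global Optimum with $O(k)$ Assets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast methods for the cardinality-constrained mean-variance problem typically stop at a local minimizer, or have guarantees that deteriorate with the condition number of the covariance matrix. We remove this dependence when the covariance is totally positive ($\MTP$) or, more generally, is a walk-summable matrix plus a fixed number of factors. For this class, a polynomial-time exchange algorithm finds a portfolio of $O(k)$ assets that is at least as good as the best portfolio of $k$ assets. Expected returns are arbitrary, and short sales may be allowed or forbidden. The implied constant is large, but it depends only on the number of factors. With high probability, the guarantee also holds for the sample covariance of $O(k\log(2n/k))$ Gaussian observations of $n$ assets. The same algorithm attains the minimax rate of sparse linear regression for Gaussian covariates with an unknown covariance in this class. Unless $\mathrm P=\mathrm{NP}$, a constant fraction of extra assets is necessary, and no constant multiple of $k$ suffices once the two-variable terms that define walk-summability may involve three variables.
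\end{abstract}

\section{Introduction}

An investor who trades off risk against return usually also wants to hold few positions, since each one is costly to open and to monitor. This leads to the cardinality-constrained mean-variance (CCMV) problem
\begin{equation}\label{pr:ccmv}
\min_{x\in\R^n}\ f(x):=x^TAx-\tau\mu^Tx\qquad\text{subject to}\qquad e^Tx=1,\quad x\ge0,\quad \|x\|_0\le k,
\end{equation}
with covariance matrix $A\succeq0$, expected returns $\mu$ and trade-off parameter $\tau>0$. Mousavi and Michailidis \cite{MM} propose a penalty decomposition algorithm (CCMV-PD) with closed-form steps and study its convergence to a local minimizer. Their experiments measure its gap to a commercial solver. Local minimality does not bound the gap to the global optimum, and we ask when an efficient algorithm can close it.

The general answer in sparse optimization involves the restricted condition number $\tilde\kappa$ of $A$. Without side constraints, Axiotis and Sviridenko \cite{AS} reach the best $k$-sparse value, to any accuracy, with $O(\tilde\kappa k)$ nonzero entries. Lin, Mirrokni and Woodruff \cite{LMW} show that the exponent of $\tilde\kappa$ cannot be lowered, under a form of the Small-Set Expansion Hypothesis. Two nearly identical assets already make $\tilde\kappa$ arbitrarily large. Greedy selection avoids eigenvalue conditions when the gain from a set of variables is submodular \cite{DK,MS}. Submodularity fails, however, when two assets are useful only together, as in a hedge.

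Other work replaces conditioning by structure. Kelner, Koehler, Meka and Rohatgi treat sparse regression when the dependency graph of the covariates has small treewidth \cite{KKMR1}, and when the covariance is diagonal plus low rank \cite{KKMR3}. The closest result to ours is that of Kelner, Koehler, Meka and Moitra \cite{KKMM}. They use electrical networks to regress one node of a walk-summable Gaussian model on the others, with no condition number bound. Their response must itself be a node of the model, which restricts the regression coefficients. In (\ref{pr:ccmv}) the linear term is arbitrary and there are constraints.

We also work with walk-summable matrices, but we place the assumption on the covariance alone. The class contains all covariances that are multivariate totally positive of order two ($\MTP$), a model for stock returns proposed and tested by Agrawal, Roy and Uhler \cite{ARU}. We allow a fixed number of arbitrary factors in addition. Our results are as follows.
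\begin{itemize}
\item[(i)] For this class, an exchange algorithm (CCMV-EX) finds in polynomial time a portfolio of $O(k)$ assets whose objective is at most the global optimum of (\ref{pr:ccmv}). The same holds with short sales. No eigenvalue of $A$ enters the bound (Theorem \ref{thm:main}).
\item[(ii)] The algorithm need not know the structure, and it works on sample covariances of Gaussian data from this class. It attains the regression rate $\sigma^2k\log(2n/k)/m$ from $m\gtrsim k\log(2n/k)$ observations, as exhaustive search does (Theorem \ref{thm:stat}).
\item[(iii)] Unless $\mathrm P=\mathrm{NP}$, the order of the overhead is optimal, and the two-variable terms in the definition of the class cannot be replaced by three-variable terms (Theorem \ref{thm:hard}). If $A$ is walk-summable and the limit $k$ is strict, one can still obtain a third of the optimal Sharpe ratio (Theorem \ref{thm:strict}).
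\end{itemize}
The main tool is a replacement for the inequality $\|d\|_1\le\sqrt{\|d\|_0}\,\|d\|_2$. Under a walk-summable covariance, a trade in $t$ assets splits into trades in two assets, with no offsetting positions, whose volatilities sum to at most $\sqrt t$ times its own.

\textbf{Notation}. We write $[n]=\{1,\dots,n\}$, $e$ for the vector of ones and $e_i$ for a coordinate vector. The support of $x$ is $\supp x$, and its size is $\|x\|_0$. For $M\succeq0$ we put $\|x\|_M=(x^TMx)^{1/2}$. For $U\subseteq[n]$, the principal submatrix is $M_{UU}$, and $\R^U$ is identified with the vectors supported in $U$.

\section{An Exchange Algorithm for CCMV and Its Convergence}

\subsection{CCMV-EX Algorithm}

We begin with the covariance class.

\begin{definition}\label{def:ws}
A matrix $\Sigma\succ0$ is \emph{walk-summable} if $\Sigma^{-1}$ is a finite sum of matrices $vv^T$ with $\|v\|_0\le2$. It is $\MTP$ if all off-diagonal entries of $\Sigma^{-1}$ are nonpositive.
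\end{definition}

See \cite{MJW,BCPT} for equivalent definitions. The next lemma collects standard facts. All proofs are in the Appendix.

\begin{lemma}\label{lem:basic}
(i) Every $\MTP$ matrix is walk-summable.

Let $\Sigma$ be walk-summable, let $\emptyset\ne I\subseteq U\subseteq[n]$, and put $K=(\Sigma_{UU})^{-1}$.

(ii) The matrices $\Sigma_{UU}$ and $(K_{II})^{-1}$ are walk-summable.

(iii) Every $h\in\R^U$ satisfies $h_i^2\le K_{ii}\|h\|_\Sigma^2$ for $i\in U$, and $\sum_{i\in U}h_i^2/K_{ii}\le2\|h\|_\Sigma^2$.
\end{lemma}

A Gaussian model on a tree is walk-summable, and by (ii) so is the covariance of its leaves. Thus the class contains the single-index model and hierarchical sector models. It restricts neither the volatilities nor the distance of the correlations from $\pm1$.

We treat a more general problem than (\ref{pr:ccmv}). Let $A\succeq0$, $b\in\R^n$, $E\in\R^{p\times n}$, $g\in\R^p$ and $P\subseteq[n]$, and put
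\begin{equation}\label{pr:general}
\begin{gathered}
f(x):=x^TAx-b^Tx,\qquad \X:=\{x\mid Ex=g,\ x_i\ge0\text{ for }i\in P\},\\
f^*:=\min\{f(x)\mid x\in\X,\ \|x\|_0\le k\}.
\end{gathered}
\end{equation}
Problem (\ref{pr:ccmv}) has $p=1$ and $P=[n]$. Taking $P=\emptyset$ allows short sales. Taking also $p=0$ gives best subset selection in regression.

Fix a number of factors $q\ge0$ and a distortion $\kappa\ge1$, and set
\begin{equation}\label{eq:constants}
c=p+q,\quad r=2c+2,\quad N=4(k+c)+1,\quad L=5(r+2)^2\kappa N,\quad s=\lfloor10\kappa L\rfloor+r.
\end{equation}
For fixed $p$ and $q$ we have $s=O(\kappa^2k)$.

\begin{assumption}\label{ass}
There are a walk-summable $\Sigma$ and a matrix $B\in\R^{n\times q}$ such that $\Omega=\Sigma+BB^T$ satisfies
\begin{equation}\label{eq:equiv}
x^T\Omega x\le x^TAx\le\kappa\,x^T\Omega x\qquad\text{whenever }\|x\|_0\le s+k.
\end{equation}
\end{assumption}

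An $\MTP$ matrix satisfies the assumption with $q=0$ and $\kappa=1$, however badly it is conditioned. The algorithm uses only the numbers $q$ and $\kappa$, and never $\Sigma$ or $B$.

For $|T|\le s$, let $x(T)$ minimize $f$ over $\X\cap\R^T$, and let $V(T)=f(x(T))$. This is a strictly convex quadratic program. If it is infeasible, put $V(T)=+\infty$. The algorithm charges a penalty $\theta$ for each position and halves $\theta$ after every round. It follows the forward--backward scheme of Zhang \cite{Zhang}, except that up to $r$ assets enter together.

\begin{algorithm}[ht]
\caption{CCMV-EX Algorithm for (\ref{pr:general})}\label{algo}
\begin{algorithmic}[1]
\STATE Inputs: $x^0\in\X$ with $\|x^0\|_0\le k$, a bound $\Delta_0\ge f(x^0)-f^*$, and $\epsilon\in(0,\Delta_0]$.
\STATE Set $x=x(\supp x^0)$ and $\theta=\Delta_0/(2L)$.
\STATE (New round.) Set $F=f(x)$.
\STATE If $f(x)\le F-2L\theta$, return $x$. Otherwise set $T=\supp x$.
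\STATE (Drop.) If $V(T\setminus\{i\})\le f(x)+\theta$ for some $i\in T$, set $x=x(T\setminus\{i\})$ and go to step 4.
\STATE (Add.) If $V(T\cup R)<f(x)-(r+1)\theta$ for some $R\subseteq[n]$ with $|R|\le r$, set $x=x(T\cup R)$ and go to step 4.
\STATE If $\|x\|_0\ge8\kappa L$ or $L\theta\le\epsilon$, return $x$. Otherwise halve $\theta$ and go to step 3.
\end{algorithmic}
\end{algorithm}

For (\ref{pr:ccmv}) one may take $x^0=e_1$ and $\Delta_0=A_{11}+\tau(\max_i\mu_i-\mu_1)$.

\subsection{Convergence Analysis of CCMV-EX Algorithm}

The analysis rests on the following decomposition. Positions in $I$ are traded two at a time, while the other positions in $U$ serve as hedges.

\begin{lemma}\label{lem:pairs}
Let $\Sigma$ be walk-summable, $I\subseteq U\subseteq[n]$ and $d\in\R^U$. Then $d=d^0+d^1+\dots+d^{|I|}$ with all $d^l\in\R^U$, where:
\begin{itemize}
\item[(i)] $d^0$ vanishes on $I$, and every other $d^l$ has at most two nonzero entries in $I$;
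\item[(ii)] for each $i\in I$, the numbers $d^l_i$ are all nonnegative or all nonpositive;
\item[(iii)] $\sum_{l\ge1}\|d^l\|_\Sigma\le\sqrt{|I|}\,\|d\|_\Sigma$ and $\sum_{l\ge0}\|d^l\|_\Sigma\le\sqrt{|I|+1}\,\|d\|_\Sigma$.
\end{itemize}
\end{lemma}

The trace identity behind (iii) is Foster's theorem on effective resistances \cite{Foster}. Property (ii) is a conformal decomposition in the sense of Rockafellar \cite{Rock}, and it lets us respect the constraint $x\ge0$. The idea of enlarging the dictionary so that sparse predictors have short representations appears in \cite{KKMR2}.

\begin{definition}
Let $\theta>0$. A point $x\in\X$ with support $T$ is \emph{$\theta$-stable} if $x=x(T)$ and neither step 5 nor step 6 of Algorithm \ref{algo} applies to it.
\end{definition}

Stability is a local property. The next theorem shows that it implies a global one.

\begin{theorem}\label{thm:stable}
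Under Assumption \ref{ass}, every $\theta$-stable point $x$ with $\|x\|_0\le s-r$ satisfies
\begin{equation}\label{eq:oracle}
f(x)+\frac{\theta}{8\kappa}\|x\|_0\ \le\ f^*+L\theta .
\end{equation}
\end{theorem}

In particular, every such point is within $L\theta$ of the global optimum. If it holds at least $8\kappa L$ assets, it has already reached the optimum. These are the two tests in step 7, and they lead to our main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, Algorithm \ref{algo} returns $x\in\X$ with
\[
\|x\|_0\le s\qquad\text{and}\qquad f(x)\le f^*+\epsilon .
\]
It solves $O\big(rs\,n^r\log(2\Delta_0/\epsilon)\big)$ convex quadratic programs, each in at most $s$ variables. For rational data and fixed $p,q,\kappa$, a suitable choice of $\Delta_0$ and $\epsilon$ gives $f(x)\le f^*$ in polynomial time.

In particular, if $A$ is walk-summable plus a fixed number of factors, then for all rational data one can find in polynomial time a long-only portfolio of $O(k)$ assets whose objective is at most the global minimum of (\ref{pr:ccmv}).
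\end{theorem}

\subsection{A Comparison to CCMV-PD}

The guarantee studied in \cite{MM} is local minimality with at most $k$ assets. Ours is global, but it uses more assets. We discuss both differences.

First, local minimality gives no bound even in our class. Let $\mu=0$ and $2\le k\le n-2$. Let all assets have unit variance and be uncorrelated, except that assets 1 and 2 have correlation $-\rho$, where $0<\rho<1$. This covariance is walk-summable. Equal weights on $k$ of the other assets give a local minimizer of (\ref{pr:ccmv}) with variance $1/k$, which no exchange of a single asset improves. The optimum is at most $(1-\rho)/2$, so the ratio is unbounded as $\rho\to1$.

Second, the extra assets cannot be avoided, and the number two in Definition \ref{def:ws} cannot be raised. Say that an algorithm has \emph{overhead} $\alpha$ if it always returns $x\ge0$ with $e^Tx=1$, $\|x\|_0\le\alpha k$, and $f(x)$ at most the minimum of (\ref{pr:ccmv}).

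\begin{theorem}\label{thm:hard}
Suppose that $\mathrm P\ne\mathrm{NP}$.
\begin{itemize}
\item[(i)] There is a constant $\alpha>1$ such that no polynomial-time algorithm has overhead $\alpha$ on $\MTP$ matrices, even when $\mu=0$.
\item[(ii)] No polynomial-time algorithm has constant overhead on the matrices $A\succ0$ for which $A^{-1}$ is a sum of terms $vv^T$ with $\|v\|_0\le3$.
\end{itemize}
\end{theorem}

Adding a large multiple of $ee^T$ to $A$ makes all correlations positive and changes the objective of (\ref{pr:ccmv}) by a constant. By (ii), positive correlations alone therefore cannot replace total positivity in Theorem \ref{thm:main}.

When the limit $k$ is strict, Lemma \ref{lem:pairs} still gives a constant fraction of the optimal Sharpe ratio. Define
\[
\SR(T)=\max\{\mu^Tx\mid x\in\R^T,\ \|x\|_A\le1,\ x_i\ge0\text{ for }i\in P\},\qquad \SR^*=\max_{|T|\le k}\SR(T).
\]
Start from $T_0=\emptyset$, and form $T_{j+1}$ by adding to $T_j$ the set of at most two assets that increases $\SR$ the most.

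\begin{theorem}\label{thm:strict}
Let $A$ be walk-summable. For all $\mu$, $P$ and $j\ge1$,
\[
\SR(T_j)\ge\frac{\SR^*}{1+\sqrt{k/j}} .
\]
Hence, for $k\ge2$, the set $T_{\lfloor k/2\rfloor}$ has at most $k$ assets and attains at least $\SR^*/3$. If $P=\emptyset$, then also $\SR(T_j)^2\ge\big(1-(1-1/k)^j\big)(\SR^*)^2$.
\end{theorem}

\section{Statistical Results}

In practice $A$ is a sample covariance, often computed from fewer observations than there are assets. Such a matrix is singular, so it is not walk-summable. Assumption \ref{ass} concerns only sparse vectors, however, and it survives sampling.

\begin{theorem}\label{thm:stat}
For every $q\ge0$ there is a constant $C$ with the following property. Let $\Omega=\Sigma+BB^T$, with $\Sigma$ walk-summable and $B\in\R^{n\times q}$. Let $\eta\in(0,1/2)$ and
\[
\ell=k\log(2n/k)+\log(1/\eta),\qquad m\ge4C\ell,\qquad\delta=\sqrt{C\ell/m}.
\]
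Run Algorithm \ref{algo} with $\kappa=3$. Each of the following statements holds with probability at least $1-\eta$.
\begin{itemize}
\item[(i)] Form (\ref{pr:ccmv}), with or without the constraint $x\ge0$, from the sample mean and covariance of $m$ independent $\mathcal N(\mu,\Omega)$ returns. The output $\hat x$ has at most $Ck$ assets, and its in-sample objective is at most the global minimum plus $\epsilon$. Out of sample, every feasible $y$ with $\|y\|_0\le k$ satisfies
\begin{equation}\label{eq:oos}
(1-2\delta)\,\hat x^T\Omega\hat x-\tau\mu^T\hat x\ \le\ (1+2\delta)\,y^T\Omega y-\tau\mu^Ty+\frac{\delta\tau^2}{2}+\epsilon .
\end{equation}
\item[(ii)] Let $X\in\R^{m\times n}$ have independent $\mathcal N(0,\Omega)$ rows. Let $Y=Xw+\xi$, where $\|w\|_0\le k$ and $\xi$ has independent $\mathcal N(0,\sigma^2)$ entries, independent of $X$. Apply the algorithm to $\|Y-Xx\|_2^2/m$ with $\X=\R^n$. The output $\hat w$ has at most $Ck$ nonzero entries, and
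\[
\|\hat w-w\|_\Omega^2\le C\sigma^2\ell/m+4\epsilon .
\]
\end{itemize}
\end{theorem}

The rate $\sigma^2k\log(2n/k)/m$ in (ii) is the minimax rate already for the identity covariance \cite{RWY}. The bound involves neither the eigenvalues of $\Omega$ nor the size of $w$. We may take $\Delta_0=\|Y\|_2^2/m$, so the signal strength enters only the running time, and only through its logarithm. For $q=0$ the algorithm is stepwise regression in which variables enter in pairs.

\section{Conclusion}

For walk-summable covariances with a fixed number of additional factors, the global optimum of the CCMV problem can be matched in polynomial time with $O(k)$ assets, whatever the conditioning. The same method is statistically optimal for sparse regression with Gaussian covariates from this class.

The results are theoretical, and we report no experiments. We have not optimized the constants: for (\ref{pr:ccmv}) with an $\MTP$ covariance, (\ref{eq:constants}) gives $s=7200k+O(1)$. The best possible overhead remains open. So does the question of whether the running time can be made polynomial in $q$, and the overhead linear in $\kappa$, as it is in \cite{AS} when $\Omega$ is a multiple of the identity and there are no constraints.

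\section{Appendix}

\subsection{Proof of Lemma \ref{lem:basic}}

\begin{proof}
(i) Let $M=\Sigma^{-1}$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse, so $u=\Sigma e$ is positive. Since $Me$ is replaced here by $Mu=e$, comparing coefficients gives
\[
z^TMz=\sum_{i<j}|M_{ij}|\,u_iu_j\Big(\frac{z_i}{u_i}-\frac{z_j}{u_j}\Big)^2+\sum_i\frac{z_i^2}{u_i}.
\]

(ii) The quadratic form of $(\Sigma_{UU})^{-1}$ is obtained by minimizing $z^T\Sigma^{-1}z$ over the coordinates outside $U$. It suffices to eliminate one coordinate $z_i$. Write the squares that involve $z_i$ as $\sum_l a_l(z_i-\phi_l)^2$, where $a_l>0$ and each $\phi_l$ is a linear form in at most one other coordinate. Then
\[
\min_{z_i}\sum_l a_l(z_i-\phi_l)^2=\frac{1}{\sum_la_l}\sum_{l<l'}a_la_{l'}(\phi_l-\phi_{l'})^2,
\]
which is again a sum of squares of forms in at most two coordinates. This is the star--mesh transformation. Hence $K=\sum_v vv^T$ with $\|v\|_0\le2$. Restricting each $v$ to $I$ gives such a representation of $K_{II}$.

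(iii) We have $h_i=(Ke_i)^T\Sigma_{UU}h$ and $\|Ke_i\|_\Sigma^2=K_{ii}$, so the first bound is the Cauchy--Schwarz inequality. If $\|v\|_0\le2$, then $(v^Tz)^2\le2\sum_iv_i^2z_i^2$. Therefore $K\preceq2\operatorname{diag}(K)$. Inverting this inequality gives the second bound.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pairs}}

\begin{proof}
The case $I=\emptyset$ is trivial. Put $K=(\Sigma_{UU})^{-1}$. In this proof we write $\Sigma$ for $\Sigma_{UU}$.

\emph{The case $I=U$.} Here $d^0=0$. Write $K=\sum_vvv^T$ with $\|v\|_0\le2$. Then
\[
d=K\Sigma d=\sum_v(v^T\Sigma d)\,v .
\]
We have $\sum_v(v^T\Sigma d)^2=d^T\Sigma K\Sigma d=\|d\|_\Sigma^2$ and $\sum_v\|v\|_\Sigma^2=\operatorname{tr}(K\Sigma)=|U|$. By Cauchy--Schwarz, the $\Sigma$-norms of these pieces sum to at most $\sqrt{|U|}\,\|d\|_\Sigma$.

Next we remove offsetting positions, one coordinate $i$ at a time. Suppose that two pieces $z$ and $z'$ have $z_i>0>z'_i$. Choose $\alpha,\beta\in(0,1]$ with $\max(\alpha,\beta)=1$ and $\alpha z_i+\beta z'_i=0$. Replace $z$ and $z'$ by
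\[
(1-\alpha)z,\qquad(1-\beta)z',\qquad\alpha z+\beta z'.
\]
The last vector has at most two nonzero entries, because each of $z,z'$ has at most one besides the $i$th. The sum of the pieces is unchanged, and the sum of their norms does not increase. The number of pieces that are nonzero at $i$ decreases, so after finitely many steps (ii) holds at $i$. New pieces are nonnegative combinations of old ones, so (ii) persists at the coordinates already treated.

Let $z^1,z^2,\dots$ be the resulting pieces. Minimize $\sum_l\lambda_l\|z^l\|_\Sigma$ subject to $\lambda\ge0$ and $\sum_l\lambda_lz^l=d$. The vector of ones is feasible, and a basic optimal solution has at most $|U|$ nonzero entries. The corresponding vectors $\lambda_lz^l$, padded with zero vectors, satisfy (i)--(iii).

\emph{The general case.} For $u\in\R^I$, let $Hu$ be the vector of least $\Sigma$-norm in $\R^U$ that agrees with $u$ on $I$. The map $H$ is linear, and $Hu$ is $\Sigma$-orthogonal to every vector of $\R^U$ that vanishes on $I$. The Schur complement formula gives $\|Hu\|_\Sigma^2=u^T(K_{II})^{-1}u$.

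By Lemma \ref{lem:basic}(ii), the first case applies to the matrix $(K_{II})^{-1}$ and the restriction $d_I$. It gives $d_I=u^1+\dots+u^{|I|}$. Set $d^l=Hu^l$ for $l\ge1$, and $d^0=d-Hd_I$. Then (i) and (ii) hold, and
\[
\sum_{l\ge1}\|d^l\|_\Sigma\le\sqrt{|I|}\,\|Hd_I\|_\Sigma,\qquad\|d^0\|_\Sigma^2+\|Hd_I\|_\Sigma^2=\|d\|_\Sigma^2 .
\]
These relations give both bounds in (iii), the second by Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stable}}

\begin{proof}
Let $y$ attain $f^*$. Put
\[
T=\supp x,\quad S=\supp y,\quad U=T\cup S,\quad d=y-x,\quad D=\|d\|_A .
\]
We may assume $U\ne\emptyset$, and we let $K=(\Sigma_{UU})^{-1}$. Since $|U|\le s+k$, inequality (\ref{eq:equiv}) holds on $\R^U$. In particular, $\|d\|_\Sigma\le D$ and $\|B^Td\|_2\le D$.

\emph{Step 1: a consequence of the drop test.} Let $0\ne h\in\R^T$ satisfy $Eh=0$, and put $a=\min\{|x_i|/|h_i|\mid h_i\ne0\}>0$. Both points $x\pm ah$ lie in $\X$. Since $x=x(T)$, it follows that $\nabla f(x)^Th=0$, and so
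\[
f(x\pm ah)=f(x)+a^2\|h\|_A^2 .
\]
One of the two points vanishes at an index of $T$. Stability therefore gives $a^2\|h\|_A^2>\theta$. Hence
\begin{equation}\label{eq:drop}
\theta h_i^2\le x_i^2\,\|h\|_A^2\qquad\text{for all }i\in T.
\end{equation}

\emph{Step 2: all but $N-1$ positions are far from zero.} Give $\R^U$ the inner product defined by $\Sigma_{UU}$. The subspace
\[
\mathcal W=\{h\in\R^U\mid h_i=0\text{ for }i\in S,\ Eh=0,\ B^Th=0\}
\]
has codimension at most $k+c$. Let $\Pi$ be the orthogonal projection onto it. The vectors $z^i=Ke_i/\sqrt{K_{ii}}$ have norm one and satisfy $\langle z^i,h\rangle=h_i/\sqrt{K_{ii}}$. Summing the second bound of Lemma \ref{lem:basic}(iii) over an orthonormal basis of $\mathcal W^\perp$ yields
\[
\sum_{i\in U}\|z^i-\Pi z^i\|_\Sigma^2\le2(k+c).
\]
Let $I$ be the set of indices whose term in this sum is at least $1/2$, and let $J=U\setminus I$. Then $|I|\le4(k+c)=N-1$. For $i\in S$ we have $\Pi z^i=0$. Thus $S\subseteq I$ and $J\subseteq T\setminus S$.

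For $i\in J$, take $h=\Pi z^i$. Then $\|h\|_\Sigma^2>1/2$ and $h_i=\sqrt{K_{ii}}\,\|h\|_\Sigma^2$. Also $\|h\|_A^2\le\kappa\|h\|_\Sigma^2$, because $B^Th=0$. So (\ref{eq:drop}) gives
\begin{equation}\label{eq:safe}
x_i^2\ge\frac{\theta}{2\kappa}K_{ii}\qquad\text{for all }i\in J.
\end{equation}
Since $d_i=-x_i$ on $J$, Lemma \ref{lem:basic}(iii) shows that $|J|\theta/(2\kappa)\le2D^2$. Consequently
\begin{equation}\label{eq:size}
\frac{\theta}{8\kappa}|T|\le\frac{D^2}{2}+\frac{N\theta}{8}.
\end{equation}

\emph{Step 3: a feasible trade that opens at most $r$ positions.} Apply Lemma \ref{lem:pairs} to $I$, $U$ and $d$. After renumbering and padding with zeros, we have $d=\sum_{l=1}^Nd^l$ and $\sum_l\|d^l\|_\Sigma\le\sqrt N\,D$. Define
\[
\Delta=\sqrt{D^2+N\theta},\qquad\omega_l=\|d^l\|_\Sigma+\frac{\Delta}{\sqrt N},\qquad t=\frac1\Delta\sqrt{\frac{\theta}{8\kappa N}} .
\]
Then $\sum_l\omega_l\le2\sqrt N\Delta$ and $t\le1/(2N)$. For $\lambda\in\R^N$, write $h(\lambda)=\sum_l\lambda_ld^l$. Consider the polytope
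\[
\Big\{\lambda\ge0\ \Big|\ \sum_l\omega_l\lambda_l=t\sum_l\omega_l,\quad Eh(\lambda)=0,\quad B^Th(\lambda)=tB^Td\Big\}.
\]
It contains $(t,\dots,t)$, because $Ed=0$. It is defined by $c+1$ equations, so each vertex has at most $c+1$ nonzero entries. Choose a vertex $\lambda$ that minimizes $\nabla f(x)^Th(\lambda)$, and put $h=h(\lambda)$. Then
\begin{equation}\label{eq:trade}
\nabla f(x)^Th\le t\,\nabla f(x)^Td,\qquad\|h\|_\Sigma\le2t\sqrt N\Delta=\sqrt{\frac{\theta}{2\kappa}},\qquad0\le\lambda_l\le2tN\le1 .
\end{equation}

We check that $x+h\in\X$. The equations hold because $Eh=0$. For $i\in I$, Lemma \ref{lem:pairs}(ii) and $0\le\lambda_l\le1$ place $h_i$ between $0$ and $d_i$. So $x_i+h_i$ lies between $x_i$ and $y_i$. For $i\in J$, Lemma \ref{lem:basic}(iii), (\ref{eq:trade}) and (\ref{eq:safe}) give $|h_i|\le\sqrt{K_{ii}}\,\|h\|_\Sigma\le|x_i|$. Hence all sign constraints hold.

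The vector $h$ has at most $2(c+1)=r$ nonzero entries in $I$, and $U\setminus T\subseteq I$. Thus $x+h$ uses at most $r$ assets outside $T$.

\emph{Step 4: a consequence of the add test.} By (\ref{eq:equiv}) and (\ref{eq:trade}),
\[
\|h\|_A^2\le\kappa\big(\|h\|_\Sigma^2+t^2D^2\big)\le\frac\theta2+\frac{\theta}{8N}\le\theta .
\]
Moreover, $-\nabla f(x)^Td=f(x)-f^*+D^2$. Stability and Step 3 give
\[
-(r+1)\theta\le f(x+h)-f(x)\le-t\big(f(x)-f^*+D^2\big)+\theta .
\]
Therefore
\[
f(x)-f^*+D^2\le(r+2)\Delta\sqrt{8\kappa N\theta}\le\frac{\Delta^2}{2}+4(r+2)^2\kappa N\theta .
\]
Substituting $\Delta^2=D^2+N\theta$ and using (\ref{eq:size}), we obtain
\[
f(x)-f^*+\frac{\theta}{8\kappa}|T|\le\Big(\frac58+4(r+2)^2\kappa\Big)N\theta\le L\theta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Every iterate satisfies $x=x(\supp x)$. We show by induction that each round starts with
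\begin{equation}\label{eq:invariant}
F\le f^*+2L\theta\qquad\text{and}\qquad\|x\|_0\le8\kappa L .
\end{equation}
The first round satisfies this by step 2, since $k\le8\kappa L$.

Within a round, let $\Phi(x)=f(x)+\theta\|x\|_0$. A drop does not increase $\Phi$, and an addition decreases it by more than $\theta$. Suppose that the algorithm passes step 4 without returning, after $a$ additions in this round. Then
\[
F-2L\theta+\theta\|x\|_0<\Phi(x)\le F+8\kappa L\theta-a\theta ,
\]
so $\|x\|_0+a<10\kappa L$. It follows that $\|x\|_0\le s-r$ in steps 5--7. Every set examined, and the support of every iterate, therefore has size at most $s$. The round has at most $10\kappa L+1$ additions. Each adds at most $r$ assets and each drop removes at least one, so the round has $O(rs)$ moves. Each pass through steps 5 and 6 solves $O(n^r)$ quadratic programs.

If the algorithm returns in step 4, then $f(x)\le f^*$ by (\ref{eq:invariant}). Otherwise it reaches step 7 at a $\theta$-stable point, where (\ref{eq:oracle}) holds. If $\|x\|_0\ge8\kappa L$, this gives $f(x)\le f^*$. If $L\theta\le\epsilon$, it gives $f(x)\le f^*+\epsilon$. In the remaining case it gives (\ref{eq:invariant}) for the next round. Since $L\theta$ starts at $\Delta_0/2$ and is halved each time, there are $O(\log(2\Delta_0/\epsilon))$ rounds.

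Now let the data be rational. On its own support, $x(T)$ is the unique minimizer of $f$ subject only to $Ex=g$, so it is determined by a linear system formed from the data. Hence there is a number $\nu$, polynomial in the input length, such that every finite $V(T)$ with $|T|\le s$ has numerator and denominator at most $2^\nu$ in absolute value. Both $f^*$ and the output value are such numbers. Take $\Delta_0=2^{\nu+1}$ and $\epsilon=2^{-2\nu-1}$. Then $f(x)\le f^*+\epsilon$ forces $f(x)\le f^*$. Convex quadratic programs are solvable exactly in polynomial time \cite{KTK}, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}

\begin{proof}
(i) There is a rational $\gamma\in(0,1)$ for which the following is NP-hard \cite{AK}: given $k$ and a graph of maximum degree three, distinguish independence number at least $k$ from independence number at most $k/(1+\gamma)$. Let $W$ be the adjacency matrix, and put
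\[
\delta=\gamma/40,\qquad\beta=\delta\gamma/4,\qquad A=(I_n-\delta W)^{-1}=\sum_{j\ge0}\delta^jW^j .
\]
Then $A$ is $\MTP$. The matrix $A-I_n-\delta W$ is entrywise nonnegative, and its norm is at most $9\delta^2/(1-3\delta)\le\delta\gamma/2$.

In the first case, equal weights on an independent set of size $k$ have variance at most $(1+\delta\gamma/2)/k$. For the second case, recall the Motzkin--Straus theorem \cite{MoS}: the minimum of $x^T(I_n+W)x$ over the simplex is the reciprocal of the independence number. Every long-only portfolio with at most $(1+\beta)k$ assets therefore satisfies
\[
x^TAx\ge(1-\delta)\|x\|_2^2+\delta\,x^T(I_n+W)x\ge\frac{(1-\delta)(1-\beta)+\delta(1+\gamma)}{k}\ge\frac{1+3\delta\gamma/4}{k}.
\]
An algorithm with overhead $\alpha=1+\beta$ would distinguish the two cases.

(ii) Fix $\alpha\ge1$. By a theorem of Bellare, Goldwasser, Lund and Russell, stated in \cite{ABSS}, the following is NP-hard. Given $k$ and sets $F_1,F_2,\dots\subseteq[M]$, distinguish the case in which $k$ of the sets partition $[M]$ from the case in which every cover uses more than $\alpha k$ sets.

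Let $\xi_u$ and $\zeta_{j,u}$, for $u\in[M]$, be independent standard normal variables. Put $\sigma=1/(3kM)$ and $Y_{j,0}=0$, and define
\[
Y_{j,u}=Y_{j,u-1}+a_{j,u}\xi_u+\sigma\zeta_{j,u},\qquad a_{j,u}=\mathbf 1[u\in F_j]-1/k .
\]
The assets are all the $\xi_u$ and all the $Y_{j,u}$ with $u\ge1$, and $A$ is their covariance. It is positive definite, and the quadratic form of $A^{-1}$ is
\[
\sum_u\xi_u^2+\sigma^{-2}\sum_{j,u}\big(Y_{j,u}-Y_{j,u-1}-a_{j,u}\xi_u\big)^2 .
\]
Each square involves at most three variables. Let $\tau=1$. Give the final assets $Y_{j,M}$ expected return $0$, and all other assets expected return $-1$.

In the first case, put equal weights on the final assets of a partition. Every $\xi_u$ cancels, so the objective is $\sigma^2M/k\le1/(9k^2)$.

In the second case, consider a long-only portfolio with at most $\alpha k$ assets, and let $w$ be its total weight on nonfinal assets. If $w\ge1/(4k)$, its objective is at least $1/(4k)$. Otherwise, choose an element $u$ that belongs to no set whose final asset is held. The coefficient of $\xi_u$ in the portfolio return is at most $-(1-w)/k+w\le-1/(2k)$. In both situations the objective is at least $1/(4k^2)$. An algorithm with overhead $\alpha$ would again distinguish the two cases.
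\end{proof}

\subsection{Proof of Theorem \ref{thm:strict}}

\begin{proof}
We combine Lemma \ref{lem:pairs} with the usual greedy estimate, as in \cite{BCDD}. By homogeneity, $\SR(T)^2$ is the maximum of $G(x)=2\mu^Tx-\|x\|_A^2$ over the $x\in\R^T$ that satisfy the sign constraints. The maximizer has $\mu^Tx=\|x\|_A^2=\SR(T)^2$.

Write $a_j=\SR(T_j)$, let $x$ be the maximizer for $T_j$, and put $v=\mu-Ax$. Suppose that $h$ satisfies the sign constraints, uses at most two assets outside $T_j$, and has $v^Th>0$. Maximizing $G(x+th)$ over $t\ge0$ gives
\begin{equation}\label{eq:greedy}
a_{j+1}^2\ge a_j^2+(v^Th)^2/\|h\|_A^2 .
\end{equation}

Assume $a_j<\SR^*$, since otherwise there is nothing to prove. Let $y$ be the maximizer of $G$ for an optimal set. Then $v^Ty\ge\SR^*(\SR^*-a_j)$. Apply Lemma \ref{lem:pairs} to $y$ with $I=U=\supp y$. The pieces satisfy the sign constraints, and their norms sum to at most $\sqrt k\,\SR^*$. Some piece $h$ therefore has $v^Th/\|h\|_A\ge(\SR^*-a_j)/\sqrt k$. The same argument applies at every earlier step, and the sequence $(a_i)$ is nondecreasing. Summing (\ref{eq:greedy}) gives
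\[
a_j^2\ge j(\SR^*-a_j)^2/k,
\]
which is the first claim. The second follows from $\lfloor k/2\rfloor\ge k/3$ and $1+\sqrt3<3$.

Now let $P=\emptyset$. Put $U=T_j\cup\supp y$, let $z$ maximize $G$ on $\R^U$, and let $d=z-x$. The first-order conditions show that $v$ vanishes on $T_j$ and that
\[
v^Td=\|d\|_A^2=G(z)-G(x)\ge(\SR^*)^2-a_j^2 .
\]
Apply Lemma \ref{lem:pairs} with $I=U\setminus T_j$. Since $v^Td^0=0$, some other piece $h$ has $v^Th/\|h\|_A\ge\|d\|_A/\sqrt k$. By (\ref{eq:greedy}), each step multiplies the gap $(\SR^*)^2-a_j^2$ by at most $1-1/k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stat}}

\begin{proof}
Compute $s$ from (\ref{eq:constants}) with $\kappa=3$, and put
\[
u=\min(n,s+k),\qquad t^2=2u\log(3n/u)+2\log(3/\eta).
\]
Then $u=O(k)$ and $(\sqrt u+t)^2=O(\ell)$, with constants that depend only on $q$. We use two standard bounds \cite{DS}. The singular values of an $m'\times u$ standard Gaussian matrix, $m'\ge u$, lie within $\sqrt u+t$ of $\sqrt{m'}$, except with probability at most $2\exp(-t^2/2)$. A standard Gaussian vector in $\R^u$ has norm at most $\sqrt u+t$, except with probability at most $\exp(-t^2/2)$. There are at most $(3n/u)^u$ sets $U\subseteq[n]$ of size $u$. We apply each bound once for every such set, so the total failure probability is at most $\eta$.

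Let $\hat A$ be the sample covariance in (i), and $X^TX/m$ in (ii). The matrix $\Omega_{UU}^{-1/2}\hat A_{UU}\Omega_{UU}^{-1/2}$ is distributed as $Z^TZ/m'$, where $Z$ is an $m'\times u$ standard Gaussian matrix and $m'$ is $m-1$ or $m$, respectively. For large enough $C$, the first bound gives
\begin{equation}\label{eq:rip}
(1-\delta)\|x\|_\Omega^2\le x^T\hat Ax\le(1+\delta)\|x\|_\Omega^2\qquad\text{whenever }\|x\|_0\le u .
\end{equation}
Since $\delta\le1/2$, Assumption \ref{ass} holds for $\hat A$ with $\Omega/2$ in place of $\Omega$ and $\kappa=3$. Theorem \ref{thm:main} gives the claims on sparsity and on the in-sample objective.

(i) Let $\hat\mu$ be the sample mean. Applying the second bound to $\sqrt m\,\Omega_{UU}^{-1/2}(\hat\mu-\mu)_U$ shows that, whenever $\|x\|_0\le u$,
\[
\tau\,|(\hat\mu-\mu)^Tx|\le\delta\tau\|x\|_\Omega\le\delta\|x\|_\Omega^2+\delta\tau^2/4 .
\]
Together with (\ref{eq:rip}), this shows that the sample and population objectives at $x$ differ by at most $2\delta\|x\|_\Omega^2+\delta\tau^2/4$. Using this at $\hat x$ and at $y$ turns the in-sample guarantee into (\ref{eq:oos}).

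(ii) Let $\Pi_U$ be the orthogonal projection onto the span of the columns of $X$ indexed by $U$. Conditionally on $X$, the second bound gives $\|\Pi_U\xi\|_2\le\sigma(\sqrt u+t)$ for all $U$ of size $u$. Put $h=\hat w-w$, and choose such a set $U$ containing $\supp h$. From $\|Y-X\hat w\|_2^2\le\|Y-Xw\|_2^2+m\epsilon$ we get
\[
\|Xh\|_2^2\le2\xi^TXh+m\epsilon\le\tfrac12\|Xh\|_2^2+2\|\Pi_U\xi\|_2^2+m\epsilon .
\]
By (\ref{eq:rip}), it follows that
\[
\|h\|_\Omega^2\le\frac{2\|Xh\|_2^2}{m}\le\frac{8\sigma^2(\sqrt u+t)^2}{m}+4\epsilon\le\frac{C\sigma^2\ell}{m}+4\epsilon .\qedhere
\]
\end{proof}

\end{document}
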